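# Why Physics-Informed Neural Networks Underestimate Diffusion in Joint Source and Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a physics-informed neural network (PINN) recovers the source, velocity and diffusion coefficient of an advection-diffusion equation (ADE) from a few noisy sensors, the diffusion coefficient is estimated less accurately than the velocity. In the experiments of Anague et al., all twelve tabulated estimates of it are too small. We prove that the PINN loss itself produces a bias of this sign, in dimensions $d=2,3$. For pointwise observations, the estimator is inconsistent for every choice of loss weights. For $n$ accumulative observations per sensor, we find the sharp threshold on the ratio of data weight to residual weight: $\sqrt{n/\log n}$ in 2D and $n^{1/4}$ in 3D. Below the threshold the estimator is consistent, at it the bias persists, and above it the estimate collapses to the smallest admissible value. Neural tangent kernel (NTK) weights cross the threshold as collocation points are added. Finally, multiplying the squared residual by $D^{-d/2}$ restores consistency, for arbitrarily large ratios in 3D and for ratios up to almost $n$ in 2D.

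**Keywords:** source inversion, physics-informed neural networks, bias, loss weights.

## 1 Introduction

PINNs [2] estimate the coefficients of a partial differential equation (PDE) by fitting a network to measurements while penalizing its residual. Anague, Hosseini, Karambal and Ngnotchouye [1] use them to recover the velocity $V$, the diffusion coefficient $D$ and the source $f$ of an ADE from a few sensors. They find $D$ hard to estimate, attribute this to scarce data, and suspect that noise is being fitted.

Their Tables 1 and 2 contain a further pattern, on which they do not comment. The ratios of the estimated to the true diffusion coefficient are:

| Observations | 1% noise | 5% noise | 10% noise |
|---|---|---|---|
| Pointwise, 4 sensors | 0.944 | 0.933 | 0.917 |
| Pointwise, 15 sensors | 0.974 | 0.960 | 0.957 |
| Accumulative, 4 sensors | 0.864 | 0.538 | 0.210 |
| Accumulative, 15 sensors | 0.985 | 0.742 | 0.560 |

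Every entry is below 1 and every row decreases, whereas the velocity errors have both signs. We ask: *does the PINN loss force the diffusion coefficient downward, and would more readings cure this?*

The loss does force it downward, and more readings need not help. To fit the noise in a reading of duration $\delta$, the network adds a bump of spatial width about $\sqrt{D\delta}$ at the sensor. The residual cost of this bump is proportional to $D^{d/2}$. Lowering $D$ therefore makes noise cheaper to fit. We make this mechanism precise and show how to cancel it.

### 1.1 Main contributions

- For pointwise observations, the PINN is least squares with sensor $j$ weighted by $D(x_j)^{d/2}$. For constant $D$, its estimate never exceeds the least squares estimate unless the data are fitted exactly (Theorem 1).
- For accumulative observations, we find the exact boundary between consistency and collapse, and the limiting objective on that boundary (Theorem 2). The unknowns $V,D,f$ may all be functions.
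- Below the boundary, we compute the leading bias in parametric models. Its $D$-component is negative for every nondegenerate sensor layout (Theorem 3).
- We give a corrected loss that requires no knowledge of the noise level, and prove its consistency far beyond the boundary (Theorem 4).

### 1.2 Related work

Eliminating the state from a penalized PDE problem leaves a least squares problem with a parameter-dependent metric. This is the reduced formulation of van Leeuwen and Yang [4], and Lemma 1(a) is an instance of it. They also use coefficient-dependent norms, in order to improve the optimization landscape. Dunlop, Helin and Stuart [5] show that joint minimization without a log-determinant term gives inconsistent estimates of Gaussian hyperparameters. The PINN loss lacks the same term. These two works are the closest in mechanism.

Qi and Zhao [6] prove consistency of generalized profiling for ordinary differential equations when the residual weight diverges. Atchadé and Mukherjee [7] obtain the $\sqrt n$ rate by debiasing a first-stage PINN estimator. Parameter errors of PINNs are also examined in [8, 9]. The NTK weights are due to Wang, Yu and Perdikaris [3]. The kernel (4) below is the covariance of the stochastic heat equation, whose one-dimensional scaling in $D$ is familiar from high-frequency inference [10].

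To our knowledge, the sign of the bias, the thresholds and the correction have not been established before.

### 1.3 Outline

Section 2 defines the estimator, and Section 3 describes the loss near a sensor. Section 4 gives the bias results, Section 5 the correction, and Section 6 their limits. All proofs are in the appendices.

## 2 Problem setup

### 2.1 The ADE and the observations

Let $d\in\{2,3\}$ and $s=2-d/2$. Let $\Omega\subset\mathbb R^d$ be a box or a bounded smooth domain, and put $Q=\Omega\times(0,1)$ and $\Sigma=\partial\Omega\times(0,1)$. For $\theta=(V,D,f)$, let $u_\theta$ solve
$$L_\theta u:=u_t+\nabla\cdot(Vu-D\nabla u)=f\ \text{ in }Q,\qquad \partial_\nu u=0\ \text{ on }\Sigma,\qquad u(\cdot,0)=0 .$$
The unknown ranges over a compact set $\Theta\subset C^1(\bar Q)^d\times C^2(\bar\Omega)\times C(\bar\Omega)$ on which $D\ge D_{\min}>0$. This covers constants, networks with bounded weights and infinite-dimensional smoothness classes, with or without the constraint $f\ge0$.

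The true parameter is $\theta_0=(V_0,D_0,f_0)\in\Theta$. We assume that $\Theta$ allows underestimation. That is, it contains $\theta_h=(V_0,(1-h)D_0,f_0)$ for all small $h>0$, and some point with $D\equiv D_{\min}$.

There are $M\ge1$ distinct sensors $x_j\in\Omega$. At the times $t_i=i/n$, $1\le i\le n$, they report averages over an exposure time $0<\delta\le1/n$:
$$z_{ji}=\tau_{ji}u_{\theta_0}+\sigma\xi_{ji},\qquad \tau_{ji}u=\frac1\delta\int_{t_i-\delta}^{t_i}u(x_j,t)\,dt .$$
The $\xi_{ji}$ are independent standard normal variables, and $\sigma>0$ is fixed.

Write $\gamma u=(u(x_j,\cdot))_j\in\mathcal H:=L^2(0,1)^M$. No estimator can distinguish the elements of
$$\Theta_0=\{\theta\in\Theta:\gamma u_\theta=\gamma u_{\theta_0}\}.$$
We call an estimator *consistent* if its distance to $\Theta_0$ tends to zero in probability as $n\to\infty$.

### 2.2 The PINN estimator

Let $X=\{u\in H^{2,1}(Q):u(\cdot,0)=0\}$, where $H^{2,1}$ has two space derivatives and one time derivative in $L^2$. For $p\in\mathbb R$, define
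$$\mathcal L_p(u,\theta)=\int_Q D^{-p}|L_\theta u-f|^2+\rho_b\int_\Sigma|\partial_\nu u|^2+\frac\rho n\sum_{j,i}(\tau_{ji}u-z_{ji})^2. \tag{1}$$
The case $p=0$ is the loss of [1], with collocation averages replaced by their expectations and the initial condition imposed exactly. In the notation of [1], $\rho=|\Omega|\lambda_z/(M\lambda_r)$. We fix $\rho_b>0$ and allow any deterministic sequence $\rho=\rho_n\ge\rho_{\min}>0$.

The estimator $\hat\theta=(\hat V,\hat D,\hat f)$ is any measurable minimizer over $\Theta$ of
$$\ell(\theta)=\inf_{u\in X}\mathcal L_p(u,\theta). \tag{2}$$
Tanh networks are dense in $C^2(\bar Q)$ [11], so the infimum is unchanged if $u$ is $t$ times a network of arbitrary width. Theorems 2 and 4(b) hold, with the same proofs, for any finite network whose loss is within $o_P(1)$ of the overall infimum.

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $\rho$ or $\theta\in\Theta$.

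## 3 The PINN loss near a sensor

For $y=(g,b)\in Y:=L^2(Q)\times L^2(\Sigma)$, let $G_\theta y$ be the weak solution of
$$L_\theta u=D^{p/2}g,\qquad \partial_\nu u=\rho_b^{-1/2}b,\qquad u(\cdot,0)=0 .$$
The operator $B_\theta=\gamma G_\theta$ maps residuals to sensor records. Put $\Gamma_\theta=B_\theta B_\theta^*$. Write $\tau=T\gamma$, where $T:\mathcal H\to\mathbb R^{Mn}$, and give $\mathbb R^{Mn}$ the Euclidean inner product divided by $n$.

We compare $B_\theta$ with $M$ independent heat equations on $\mathbb R^d$. Let $L^0=\partial_t-\Delta$, with zero initial data. For $g\in L^2(\mathbb R^d\times(0,1))^M$, put
$$(Bg)_j=\big((L^0)^{-1}g_j\big)(0,\cdot),\qquad \Gamma=BB^*,\qquad a_j(\theta)=D(x_j)^{p-d/2},\qquad a=\operatorname{diag}(a_j).$$
The next lemma says that, up to compact perturbations, a sensor's response to residuals depends on $\theta$ only through $a_j$.

**Lemma 1.**

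*(a) With $\mathbf r_\theta=z-\tau u_\theta$,*
$$\ell(\theta)=\big\langle \mathbf r_\theta,(\rho^{-1}+T\Gamma_\theta T^*)^{-1}\mathbf r_\theta\big\rangle. \tag{3}$$

*(b) For each $\theta\in\Theta$ and $\eta>0$, there are factorizations $B_\theta=a^{1/2}BA$ and $a^{1/2}B=B_\theta A'$. Each of $A,A'$ is an operator of norm at most $1+\eta$ plus a compact operator.*

*(c) There are factorizations $B_\theta=BA_\theta$ and $B=B_\theta A'_\theta$, where $A_\theta,A_\theta'$ depend smoothly on $\theta$ in operator norm. In particular, $\Gamma_\theta\asymp\Gamma$ as quadratic forms.*

*Proof.* See Appendix A. ∎

By the semigroup property, $\Gamma$ acts on each component with the kernel
$$\int_0^{t\wedge t'}\frac{dr}{(4\pi(t+t'-2r))^{d/2}}=\begin{cases}\dfrac1{8\pi}\log\dfrac{t+t'}{|t-t'|},&d=2,\\[2mm](4\pi)^{-3/2}\big(|t-t'|^{-1/2}-(t+t')^{-1/2}\big),&d=3.\end{cases}\tag{4}$$
Define
$$\Lambda(\delta)=\frac{\log(1/\delta)}{8\pi}\quad(d=2),\qquad \Lambda(\delta)=\frac{\delta^{-1/2}}{3\pi^{3/2}}\quad(d=3).$$
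Let $P_n$ be the orthogonal projection onto functions that are constant on each $(t_{i-1},t_i)$.

**Lemma 2.** *Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of one component of $P_n\Gamma P_n$ on the range of $P_n$. Then $\mu_k\asymp k^{-s}$ and $\sum_{k\le n}\mu_k=\Lambda(1/n)+O(1)$. If $d=2$, then $\sum_{k\le K}\mu_k=\Lambda(1/K)+O(1)$ uniformly in $K\le n$.*

*Proof.* See Appendix B. ∎

## 4 Bias of the diffusion estimate

### 4.1 Pointwise observations

Point values are not bounded functionals on $X$ when $d\ge2$. We therefore treat pointwise observations as the limit of short exposures. Put $z^0_{ji}=u_{\theta_0}(x_j,t_i)+\sigma\xi_{ji}$.

**Theorem 1.** *Fix $n$, $\rho$, $p$ and the noise vector. As $\delta\to0$, uniformly on $\Theta$,*
$$\Lambda(\delta)\,\ell(\theta)\longrightarrow\ell^{\rm pt}(\theta):=\sum_{j=1}^M D(x_j)^{d/2-p}\sum_{i=1}^n\big(z^0_{ji}-u_\theta(x_j,t_i)\big)^2. \tag{5}$$
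*Thus every limit point of $\hat\theta$ minimizes $\ell^{\rm pt}$. Let $p=0$, and let $\hat\theta^{\rm pt}$ minimize $\ell^{\rm pt}$.*

*(a) Suppose that all diffusion coefficients in $\Theta$ are constant and that no parameter fits $z^0$ exactly. Then $\hat D^{\rm pt}\le D^{\rm LS}$ for every ordinary least squares estimate $\theta^{\rm LS}$.*

*(b) For general $\Theta$, there is $c>0$ such that, with probability tending to one as $n\to\infty$,*
$$\sum_j\hat D^{\rm pt}(x_j)^{d/2}\le\sum_jD_0(x_j)^{d/2}-c .$$

*Proof.* See Appendix C. ∎

The loss weights do not appear in (5), so no choice of them removes this bias.

### 4.2 Accumulative observations

Now let $\delta=1/n$ and $p=0$. The behavior of the estimator is governed by
$$\beta_n=\frac{\sigma^2\rho^2\log(2+n/\rho)}{8\pi n}\quad(d=2),\qquad \beta_n=\frac{\sigma^2\rho^2}{3\pi^{3/2}\sqrt n}\quad(d=3).$$
Define
$$\Phi(\theta)=\sum_jD(x_j)^{-d/2},\qquad S(\theta)=\min\{\|y\|^2:B_\theta y=\gamma(u_{\theta_0}-u_\theta)\}.$$
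Here $S(\theta)$ is the least residual cost at which the model $\theta$ reproduces the noiseless records. It is finite by Lemma 1(c), and it vanishes exactly on $\Theta_0$.

**Theorem 2.** *As $n\to\infty$, the following hold in probability.*

*(i) If $\beta_n\to0$, then $\hat\theta$ is consistent.*

*(ii) If $\beta_n\to\beta\in(0,\infty)$, then $\hat\theta$ approaches the set of minimizers of*
$$J_\beta=S-\beta\,\Phi .$$
*Every minimizer satisfies $\Phi(\theta)\ge\Phi(\theta_0)+c\min(\beta,1)$, with $c>0$ independent of $\beta$. If $\beta<\beta'$ and $\theta,\theta'$ are corresponding minimizers, then $\Phi(\theta)\le\Phi(\theta')$.*

*(iii) If $\beta_n\to\infty$, then $\hat D(x_j)\to D_{\min}$ for every $j$.*

*Proof.* See Appendix D. ∎

Suppose the noiseless records determine $D$. Passing to subsequences, we find that $\hat D\to D_0$ in probability **if and only if**
$$\rho=o\big(\sqrt{n/\log n}\big)\quad(d=2),\qquad \rho=o(n^{1/4})\quad(d=3). \tag{6}$$
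For constant $D$, part (ii) says that the limit lies strictly below $D_0$ and is nonincreasing in $\sigma$. These are the two features of the table in Section 1.

The sign is also visible below the threshold.

**Theorem 3.** *Let $\Theta$ be smoothly parametrized by a closed ball in $\mathbb R^m$ with $\theta_0$ in its interior. Let the first coordinate be the constant $D$, and let the others describe $V$ and $f$. Assume that $\Theta_0=\{\theta_0\}$ and that the derivatives $\partial_k\gamma u_\theta$ at $\theta_0$ are linearly independent. If $\beta_n\to0$, then*
$$\hat\theta-\theta_0=\Xi_n-\frac{dM}{4}D_0^{-1-d/2}\,\beta_n\,I_n^{-1}e_1+o_P(\beta_n+|\Xi_n|). \tag{7}$$
*Here $I_n$ is a deterministic symmetric matrix with $I_n\asymp\mathrm{Id}$ for large $n$, and $\Xi_n$ is centered Gaussian with $\mathbb E|\Xi_n|^2\lesssim\rho/n$. In particular:*

*(a) $\mathbb P(\hat D<D_0)\to1$ if $\rho^3\log^2n/n\to\infty$ for $d=2$, or if $\rho\to\infty$ for $d=3$.*

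*(b) For $d=3$ and every fixed $\rho$, $\sqrt n(\hat D-D_0)$ converges in law to a normal variable with strictly negative mean.*

*Proof.* See Appendix E. ∎

The bias of $D$ involves a diagonal entry of $I_n^{-1}$, which is always positive. The biases of $V$ and $f$ involve off-diagonal entries, whose signs are not constrained in this way.

### 4.3 NTK weights

The algorithm of [1] sets $\lambda_z/\lambda_r=\operatorname{Tr}\mathbf K_{rr}/\operatorname{Tr}\mathbf K_{zz}$. These NTK blocks have sizes $N_r$ and $Mn$, where $N_r$ is the number of collocation points.

Suppose the kernel is frozen and deterministic, as in the derivation of this rule, and that the mean diagonal entries of both blocks lie between positive constants. Then $\rho\asymp N_r/n$. For $N_r\ge n$, the threshold (6) becomes
$$N_r\asymp n^{3/2}/\sqrt{\log n}\quad(d=2),\qquad N_r\asymp n^{5/4}\quad(d=3).$$
A collocation grid that resolves one reading has time step $1/n$ and mesh size $n^{-1/2}$, so $N_r\asymp n^{1+d/2}$. In both dimensions, the resulting weights lie in the collapse regime.

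## 5 A weighted residual that restores consistency

The exponent $p=d/2$ makes every $a_j$ equal to 1. It amounts to integrating the squared residual against the volume element of the metric $D^{-1}|dx|^2$. By (5), no other exponent gives ordinary least squares in the pointwise limit. For $p>d/2$, the inequality in Theorem 1(a) is reversed.

**Theorem 4.** *Let $p=d/2$.*

*(a) For pointwise observations, $\ell^{\rm pt}$ is the ordinary least squares criterion, and its minimizers are consistent.*

*(b) For accumulative observations in $d=3$, $\hat\theta$ is consistent for every sequence $\rho_n\ge\rho_{\min}$. In $d=2$, it is consistent whenever $\rho_n=O(n^{\kappa_0})$ for some $\kappa_0<1$.*

*Proof.* See Appendix F. ∎

Part (b) needs more than cancellation of the leading term, because the cost of fitting the noise diverges. The next term, which comes from $V$ and $\nabla D$, also cancels, since it is odd under reflection through the sensor.

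## 6 Conclusion

With noisy point sensors, the standard PINN loss rewards a small diffusion coefficient at the sensors. We have determined when this prevents consistency and shown that the factor $D^{-d/2}$ in the residual corrects it.

The results concern global minimizers with integrated residuals and unrestricted network width. They predict the sign of the errors in [1] and their trend with noise. They do not predict the sizes of those errors, which also depend on finite width and on the optimizer. Consistency of the corrected loss in 2D when $\rho$ is of order $n$ or larger is not settled here.

## References

[1] B. Anague, B. Hosseini, I. Karambal, J. M. Ngnotchouye. Physics-informed neural networks for joint source and parameter estimation in advection-diffusion equations. arXiv:2512.07755, 2025.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378:686–707, 2019.

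[3] S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: A neural tangent kernel perspective. *J. Comput. Phys.* 449:110768, 2022.

[4] T. van Leeuwen, Y. Yang. An analysis of constraint-relaxation in PDE-based inverse problems. arXiv:2403.15292, 2024.

[5] M. M. Dunlop, T. Helin, A. M. Stuart. Hyperparameter estimation in Bayesian MAP estimation: parameterizations and consistency. arXiv:1905.04365, 2019.

[6] X. Qi, H. Zhao. Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Ann. Statist.* 38:435–481, 2010.

[7] Y. Atchadé, D. Mukherjee. PDE-constrained inverse problems at the $\sqrt n$ rate via debiased physics-informed neural networks. arXiv:2609.12301, 2026.

[8] A. Jekic, A. Natsaridou, S. Riemer-Sørensen, H. Langseth, O. E. Gundersen. Examining the robustness of physics-informed neural networks to noise for inverse problems. arXiv:2509.20191, 2025.

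[9] Y. Zhang, Q. Tao. Beyond field accuracy: Two-axis diagnosis of inverse-PINN parameter error. arXiv:2608.15373, 2026.

[10] M. Bibinger, M. Trabs. Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* 130:3005–3052, 2020.

[11] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4:251–257, 1991.

[12] J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, I–II. Springer, 1972.

[13] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[14] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

## Appendix A. Proof of Lemma 1

We use three standard facts, each uniform on $\Theta$.

- **(P1)** The weak Neumann problem with zero initial data is uniquely solvable. The norm of the solution in $L^2(0,1;H^1(\Omega))$ is controlled by that of the data in $L^2(0,1;H^1(\Omega)')$ [12].
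- **(P2)** $L_\theta$ is an isomorphism from $\{u\in X:\partial_\nu u=0\}$ onto $L^2(Q)$ [12]. For a box, this uses elliptic $H^2$ regularity in convex domains [13, Ch. 3].
- **(P3)** For compact $K\subset\Omega$ and $r<\infty$, the solutions $u_\theta$ are bounded in $W^{2,1}_r(K\times(0,1))$ [14, Ch. IV]. Hence the records $\gamma u_\theta$ are uniformly Hölder continuous.

The operators in (P1) and (P2) are affine in $\theta$, so their inverses are smooth in $\theta$. For $\chi\in C_c^\infty(\Omega)$, applying (P2) to $\chi G_\theta y$ shows that $\chi G_\theta:Y\to H^{2,1}$ is bounded and smooth in $\theta$. Since $H^2\subset C^0$, the operator $B_\theta$ is bounded. Also, terms of order at most one in $x$, with bounded compactly supported coefficients, are compact from $H^{2,1}$ to $L^2$.

**(a)** Every $u\in X$ equals $u_\theta+G_\theta y$, where $y=(D^{-p/2}(L_\theta u-f),\rho_b^{1/2}\partial_\nu u)$. Its loss is $\|y\|^2+\rho\|TB_\theta y-\mathbf r_\theta\|^2$. These $y$ form a subspace of $Y$. It contains $L^2(Q)\times\{0\}$ by (P2), and normal derivatives of smooth functions in $X$ are dense in $L^2(\Sigma)$. So the subspace is dense. Minimizing the quadratic over $Y$ gives (3).

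**(b)** Put $D_j=D(x_j)$, and let $L_j=D_j^{-p/2}(\partial_t-D_j\Delta)$ on $\mathbb R^d\times(0,1)$ with zero initial data. The map $\mathcal U_jg(x,t)=D_j^{d/4}g(x_j+\sqrt{D_j}\,x,t)$ is unitary. A change of variables gives
$$(L_j^{-1}g_j)(x_j,\cdot)=a_j^{1/2}(B\,\mathcal Ug)_j,\qquad \mathcal U=\oplus_j\,\mathcal U_j .$$
Choose cutoffs $0\le\chi_j\le1$ with disjoint supports in $\Omega$, radial about $x_j$ and equal to 1 near $x_j$. Both factorizations hold with
$$Ay=\big(\mathcal U_jL_j(\chi_jG_\theta y)\big)_j,\qquad A'\mathcal Ug=\Big(D^{-p/2}L_\theta\sum_j\chi_jL_j^{-1}g_j,\ 0\Big).$$

For $u=G_\theta(g,b)$, direct computation gives
$$L_j(\chi_ju)=m_jg+D_j^{-p/2}\mathcal P_ju,\qquad m_j=\chi_j(D/D_j)^{p/2}, \tag{8}$$
where
$$\mathcal P_ju=\chi_j(D-D_j)\Delta u+\mathbf b_j\cdot\nabla u+c_ju,$$
$$\mathbf b_j=\chi_j(\nabla D-V)-2D_j\nabla\chi_j,\qquad c_j=-\chi_j\nabla\cdot V-D_j\Delta\chi_j .$$
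The energy identity gives $\|\Delta L_j^{-1}\|\le D_j^{p/2-1}$. Hence the operator
$$E_j=D_j^{-p/2}\mathbf 1_{\operatorname{supp}\chi_j}(D-D_j)\Delta L_j^{-1}$$
has norm tending to zero as the supports shrink. By (8), $(1-E_j)L_j(\chi_ju)$ equals $m_jg$ plus a compact operator applied to $y$. The map $g\mapsto(m_jg)_j$ has norm at most $1+o(1)$, because the supports are disjoint. This proves the claim for $A$.

Modulo a compact operator, the first component of $A'\mathcal Ug$ is $\sum_j\chi_j(D_j/D)^{p/2}(1-E_j)g_j$. This map also has norm at most $1+o(1)$.

**(c)** Fix the cutoffs. In the definitions of $A$ and $A'$, replace $L_j$ by $L^0$ and $\mathcal U_j$ by translation. The resulting operators are smooth in $\theta$ and give the stated factorizations. ∎

## Appendix B. Proof of Lemma 2

Take $M=1$. We have
$$\int_{\mathbb R^d}\frac{dk}{\omega^2+(1+|k|^2)^2}\lesssim(1+|\omega|)^{-s}.$$
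Extension in time, the Fourier transform and Cauchy–Schwarz then show that $B$ maps boundedly into $H^{s/2}(0,1)$. Therefore $\|(1-P_n)B\|^2\lesssim n^{-s}$.

Choose $\zeta\in C_c^\infty(\mathbb R^d\times(0,1))$ with $\int\zeta(0,t)\,dt=1$. For a step function $v$ with values $v_i$, put $U=\sum_iv_i\,\zeta(\sqrt n\,x,nt-i+1)$. Then $P_nBL^0U=v$ and $\|L^0U\|^2\lesssim n^s\|v\|^2$. So $P_nB$ has a right inverse of norm $O(n^{s/2})$, which gives $\mu_n\gtrsim n^{-s}$.

Write $\mu_k^{(n)}$ for $\mu_k$, extended by zero for $k>n$, and let $\lambda_k$ be the eigenvalues of $\Gamma$. Comparing $B^*P_nB$ with $B^*B$ gives
$$0\le\lambda_k-\mu_k^{(n)}\lesssim n^{-s}. \tag{9}$$
Thus $\lambda_{n+1}\lesssim n^{-s}$ and $\lambda_n\ge\mu_n^{(n)}\gtrsim n^{-s}$, so $\lambda_k\asymp k^{-s}$. For $k\le n$, (9) and $\mu_k^{(n)}\gtrsim n^{-s}$ give $\mu^{(n)}_k\asymp\lambda_k$.

The trace of $P_n\Gamma P_n$ is $n$ times the integral of (4) over the $n$ diagonal squares. We have
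$$\iint_{(0,\delta)^2}\log\frac1{|t-t'|}=\delta^2\Big(\log\frac1\delta+\frac32\Big),\qquad \iint_{(0,\delta)^2}|t-t'|^{-1/2}=\frac83\delta^{3/2}. \tag{10}$$
The terms in $t+t'$ contribute $O(1)$, so the trace is $\Lambda(1/n)+O(1)$.

For $d=2$, (9) gives $|\mu_k^{(n)}-\mu_k^{(K)}|\lesssim1/K$. Summing over $k\le K$ proves the last claim. ∎

## Appendix C. Proof of Theorem 1

Let $\phi_{ji}\in\mathcal H$ have $j$-th component $\delta^{-1}\mathbf 1_{(t_i-\delta,t_i)}$ and all other components zero. Let $\mathsf G_\theta$ be the Gram matrix of the vectors $B_\theta^*\phi_{ji}$. Formula (3) reads
$$\ell(\theta)=\mathbf r_\theta^{\mathsf T}(n/\rho+\mathsf G_\theta)^{-1}\mathbf r_\theta .$$

Fix $\theta$ and numbers $v_{ji}$, and put $\phi=\sum v_{ji}\phi_{ji}$. Define
$$g_\delta=\Lambda(\delta)^{-1/2}B^*a^{1/2}\phi,\qquad y_\delta=\Lambda(\delta)^{-1/2}B_\theta^*\phi .$$
By (4) and (10), $\|g_\delta\|^2\to\sum a_jv_{ji}^2$. For smooth compactly supported $g$, the function $Bg$ is bounded, so $\langle g_\delta,g\rangle\to0$. Hence $g_\delta\to0$ weakly.

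Lemma 1(b) gives $y_\delta=A^*g_\delta$ and $g_\delta=A'^*y_\delta$. Compact operators map weakly null sequences to strongly null ones, and $\eta$ is arbitrary. So $\|y_\delta\|$ and $\|g_\delta\|$ have the same limit. Thus $\mathsf G_\theta/\Lambda(\delta)$ converges to the diagonal matrix with entries $a_j$.

The convergence is uniform in $\theta$, since these matrices are equicontinuous by Lemma 1(c). The vector $\mathbf r_\theta$ converges uniformly by (P3). This proves (5).

**(a)** Let $\mathrm{RSS}$ denote the unweighted sum of squares. Then
$$(\hat D^{\rm pt})^{d/2}\,\mathrm{RSS}(\hat\theta^{\rm pt})\le(D^{\rm LS})^{d/2}\,\mathrm{RSS}(\theta^{\rm LS})\le(D^{\rm LS})^{d/2}\,\mathrm{RSS}(\hat\theta^{\rm pt}),$$
and $\mathrm{RSS}>0$.

**(b)** By (P3), the records form a relatively compact subset of $C[0,1]^M$. A finite net and the law of large numbers give, uniformly in probability,
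$$\frac{\ell^{\rm pt}(\theta)}n\to J(\theta):=\sum_jD(x_j)^{d/2-p}\Big(\sigma^2+\|(u_\theta-u_{\theta_0})(x_j,\cdot)\|_{L^2}^2\Big). \tag{11}$$
For $p=0$, we have $J(\theta_h)=J(\theta_0)(1-dh/2+O(h^2))$. Fix $h$ with $J(\theta_h)<J(\theta_0)=\sigma^2\sum_jD_0(x_j)^{d/2}$. The claim follows from
$$\sigma^2\sum_j\hat D^{\rm pt}(x_j)^{d/2}\le J(\hat\theta^{\rm pt})\le J(\theta_h)+o_P(1).\qquad∎$$

## Appendix D. Proof of Theorem 2

**Step 1: decomposition, for any $p$.** Identify data vectors with step functions, so that $T=P_n$. The noise becomes a Gaussian vector $\varepsilon$ in $P_n\mathcal H$ with covariance $(\sigma^2/n)\,\mathrm{Id}$. On $P_n\mathcal H$, let $R_\theta=(\rho^{-1}+P_n\Gamma_\theta P_n)^{-1}$. Put
$$B_n=P_nB,\qquad W_\theta=A_\theta A_\theta^*,\qquad \Pi_\theta=B_n^*R_\theta B_n,\qquad q_\theta=B_n^*R_\theta\varepsilon,$$
$$w_\theta=A_{\theta_0}(D_0^{-p/2}f_0,0)-A_\theta(D^{-p/2}f,0).$$
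The maps $W$ and $w$ are smooth, hence Lipschitz on $\Theta$. Also $w_{\theta_0}=0$ and $Bw_\theta=\gamma(u_{\theta_0}-u_\theta)$. By (3),
$$\ell(\theta)=S_n(\theta)+2\langle q_\theta,w_\theta\rangle+\mathcal N_n(\theta),\qquad S_n=\langle w_\theta,\Pi_\theta w_\theta\rangle,\quad \mathcal N_n=\langle\varepsilon,R_\theta\varepsilon\rangle. \tag{12}$$

Since $\Gamma\lesssim\Gamma_\theta$, we have $\|\Pi_\theta\|=\|R_\theta^{1/2}P_n\Gamma P_nR_\theta^{1/2}\|\lesssim1$. With $\delta W=W_{\theta'}-W_\theta$, the resolvent identity gives
$$\begin{aligned}R_\theta-R_{\theta'}&=R_\theta B_n\,\delta W\,B_n^*R_{\theta'},&\qquad\Pi_\theta-\Pi_{\theta'}&=\Pi_\theta\,\delta W\,\Pi_{\theta'},\\ q_\theta-q_{\theta'}&=\Pi_\theta\,\delta W\,q_{\theta'},&\mathcal N_n(\theta)-\mathcal N_n(\theta')&=\langle q_\theta,\delta W\,q_{\theta'}\rangle.\end{aligned}\tag{13}$$
We will use the following consequence of compactness. If random functions on $\Theta$ have Lipschitz constants $O_P(1)$ and converge pointwise in probability, then they converge uniformly in probability.

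**Step 2: scales.** Put $\rho_*=\min(\rho,n^s)$ and
$$\alpha_n=\frac{\sigma^2}n\sum_{k\le n}\frac{\mu_k}{(\rho^{-1}+\mu_k)^2}.$$
Lemma 2 gives $\|R_\theta\|\lesssim\rho_*$. It also gives $n\alpha_n\asymp\rho_*^2\log(2+n/\rho_*)$ for $d=2$, and $n\alpha_n\asymp\rho_*^2\sqrt n$ for $d=3$. Consequently,
$$\alpha_n\asymp\min(\beta_n,n^s),\qquad \rho_*/n=o(\alpha_n). \tag{14}$$
The eigenvalues of $P_n\Gamma_\theta P_n$ are comparable to those of $P_n\Gamma P_n$. Hence
$$\mathbb E\|q_\theta\|^2=\frac{\sigma^2}n\|R_\theta B_n\|_{\rm HS}^2\lesssim\frac1n\operatorname{tr}(R_\theta^2P_n\Gamma_\theta P_n)\lesssim\alpha_n. \tag{15}$$
By (13), both $\sup_\theta\|q_\theta\|$ and the Lipschitz constant of $q$ are $O_P(\alpha_n^{1/2})$. The Lipschitz constant of $\mathcal N_n$ is $O_P(\alpha_n)$, and that of $S_n$ is $O(1)$.

**Step 3: the cross term.** For fixed $\theta$, the centered variable $\langle q_\theta,w_\theta\rangle$ has variance
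$$\frac{\sigma^2}n\|R_\theta B_nw_\theta\|^2\le\frac{\sigma^2}n\|R_\theta\|\,S_n(\theta)\lesssim\frac{\rho_*}n=o(\alpha_n).$$
Therefore
$$\sup_\theta|\langle q_\theta,w_\theta\rangle|=o_P(\alpha_n^{1/2}). \tag{16}$$

**Step 4: the noise term.** Define
$$F_n(x)=\frac{\sigma^2}n\sum_{k\le n}(\rho^{-1}+x\mu_k)^{-1}.$$
On compact subsets of $(0,\infty)$, we have $-F_n'\asymp\alpha_n$.

Fix $\theta$ and $\eta\in(0,1)$. Let $\nu_k$ be the decreasing eigenvalues of $P_n\Gamma_\theta P_n$, and let $\nu_k^0$ be the decreasing rearrangement of the numbers $a_j\mu_k$. Approximate the compact parts in Lemma 1(b) by operators of finite rank. This gives $k_0$, independent of $n$, such that
$$\nu_{k+k_0}\le(1+2\eta)^2\nu^0_k,\qquad \nu^0_{k+k_0}\le(1+2\eta)^2\nu_k .$$
Now $\mathbb E\mathcal N_n(\theta)=\frac{\sigma^2}n\sum_k(\rho^{-1}+\nu_k)^{-1}$, and each term of the sum is $O(\rho_*)$. Hence
$$\Big|\mathbb E\mathcal N_n(\theta)-\sum_jF_n(a_j)\Big|\lesssim\eta\,\alpha_n+k_0\rho_*/n .$$
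By (14), and since $\eta$ is arbitrary, the left side is $o(\alpha_n)$.

The operator $R_\theta-R_{\theta_0}$ has norm $O(\rho_*)$. By (13) and (15), its trace norm is $O(n\alpha_n)$. So
$$\operatorname{Var}\big(\mathcal N_n(\theta)-\mathcal N_n(\theta_0)\big)=\frac{2\sigma^4}{n^2}\|R_\theta-R_{\theta_0}\|_{\rm HS}^2\lesssim\frac{\rho_*\alpha_n}n=o(\alpha_n^2).$$
We conclude that, uniformly on $\Theta$,
$$\mathcal N_n(\theta)-\mathcal N_n(\theta_0)=\sum_j\big[F_n(a_j(\theta))-F_n(a_j(\theta_0))\big]+o_P(\alpha_n). \tag{17}$$

Suppose now that $\beta_n=O(1)$, and write
$$F_n(x)=\sigma^2\rho-\frac{\sigma^2\rho}n\sum_{k\le n}\frac{x\rho\mu_k}{1+x\rho\mu_k}.$$
For $d=2$, we have $\rho=O(\sqrt n)$. The terms with $k\le\lceil\rho\rceil$ contribute $O(\rho)$ to the sum, and each later term is $x\rho\mu_k+O(\rho^2k^{-2})$. By Lemma 2, the sum is $\frac{x\rho}{8\pi}\log(n/\rho)+O(\rho)$.

For $d=3$, we have $\rho=O(n^{1/4})$, and the sum is $x\rho\Lambda(1/n)+O(\rho^2\log n)$.

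In both cases, $F_n(x)=\sigma^2\rho-x\beta_n+o(\beta_n)$. With $p=0$, (17) becomes
$$\mathcal N_n(\theta)-\mathcal N_n(\theta_0)=-\beta_n\big(\Phi(\theta)-\Phi(\theta_0)\big)+o_P(\beta_n). \tag{18}$$

**Step 5: the three regimes.**

*(i)* The inequality $\ell(\hat\theta)\le\ell(\theta_0)$, with (16) and (18), gives $S_n(\hat\theta)=o_P(1)$. Since $\rho\ge\rho_{\min}$, we have $R_\theta\gtrsim\mathrm{Id}$. Also $\|(1-P_n)B\|\to0$. Hence $\|\gamma(u_{\hat\theta}-u_{\theta_0})\|=o_P(1)$, and compactness of $\Theta$ gives consistency.

*(ii)* Here $\rho\to\infty$, and
$$S_n(\theta)=\min_y\big(\|y\|^2+\rho\|P_n(B_\theta y-Bw_\theta)\|^2\big)\le S(\theta).$$
Every weak limit $y$ of the minimizers satisfies $B_\theta y=Bw_\theta$. So $S_n\to S$ pointwise, and hence uniformly. By (16) and (18), $\ell$ minus a random constant converges uniformly in probability to $J_\beta$. This proves the first claim.

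Taking $y=A'_\theta w_\theta$ shows that $S(\theta_h)\le Ch^2$. Any minimizer $\theta$ of $J_\beta$ therefore satisfies
$$\beta\Phi(\theta)\ge-J_\beta(\theta)\ge-J_\beta(\theta_h)\ge\beta(1+h)\Phi(\theta_0)-Ch^2 .$$
Taking $h$ to be a small multiple of $\min(\beta,1)$ gives the stated gap. Adding the two minimality inequalities for $\theta$ and $\theta'$ gives $(\beta'-\beta)(\Phi(\theta')-\Phi(\theta))\ge0$.

*(iii)* Here $\alpha_n\to\infty$, so the first two terms of (12) are $o_P(\alpha_n)$. Compare $\hat\theta$ with a parameter having $D\equiv D_{\min}$. By (17),
$$\sum_j\big[F_n(\hat D(x_j)^{-d/2})-F_n(D_{\min}^{-d/2})\big]\le o_P(\alpha_n).$$
Each summand is at least a positive constant times $\alpha_n\big(D_{\min}^{-d/2}-\hat D(x_j)^{-d/2}\big)$, which is nonnegative. The claim follows. ∎

## Appendix E. Proof of Theorem 3

By Theorem 2(i), $\hat\theta\to\theta_0$. Hence $\nabla\ell(\hat\theta)=0$ with probability tending to one. With all derivatives taken at $\theta_0$, define
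$$(I_n)_{kl}=\langle\partial_kw,\Pi_{\theta_0}\partial_lw\rangle,\qquad \Xi_n=-I_n^{-1}\big(\langle q_{\theta_0},\partial_kw\rangle\big)_k .$$
We have $\|\Pi_{\theta_0}\|\lesssim1$ and $R_{\theta_0}\gtrsim\mathrm{Id}$. The vectors $B_n\partial_kw$ converge to the linearly independent vectors $-\partial_k\gamma u_\theta$. Thus $I_n\asymp\mathrm{Id}$ for large $n$. The calculation in Step 3 of Appendix D gives $\mathbb E|\Xi_n|^2\lesssim\rho/n$.

By (13) and Step 2,
$$\nabla S_n(\theta)=2I_n(\theta-\theta_0)+O(|\theta-\theta_0|^2),$$
$$\nabla\langle q_\theta,w_\theta\rangle=-I_n\Xi_n+O_P(\beta_n^{1/2})\,|\theta-\theta_0| .$$
Also, $\partial_k\mathcal N_n=-\langle q_\theta,(\partial_kW_\theta)q_\theta\rangle$ has Lipschitz constant $O_P(\beta_n)$. Apply (18) to a difference quotient with a fixed step. Letting first $n\to\infty$ and then the step tend to zero gives
$$\nabla\mathcal N_n(\theta_0)=-\beta_n\nabla\Phi(\theta_0)+o_P(\beta_n)=\frac{dM}2D_0^{-1-d/2}\beta_ne_1+o_P(\beta_n).$$
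Substituting these three expansions into $\nabla\ell(\hat\theta)=0$ gives (7).

The hypotheses of (a) say that $\rho/n=o(\beta_n^2)$. The deterministic term in (7) then dominates, and its first component is negative because $(I_n^{-1})_{11}\asymp1$.

In (b), $\sqrt n\,\beta_n$ is a positive constant. Moreover, $R_{\theta_0}P_n\to(\rho^{-1}+\Gamma_{\theta_0})^{-1}$ strongly, so $I_n$ and $n\operatorname{Cov}\Xi_n$ converge. The claim follows from (7). ∎

## Appendix F. Proof of Theorem 4

Part (a) follows from (5) and (11).

For (b), choose $\kappa\in(0,1)$ with $\rho_*n^{-\kappa}\to0$. This is possible by hypothesis when $d=2$, and because $\rho_*\le\sqrt n$ when $d=3$. Put $\varpi(x)=\min(|x|,1)^\kappa$. The Hölder and Sobolev inequalities give
$$\|\varpi^{-1}v\|_{L^2}\lesssim\|v\|_{H^1}. \tag{19}$$

**Step 1: cancellation by parity.** We claim that, for all $\phi\in\mathcal H$,
$$|\langle\phi,(\Gamma_\theta-\Gamma)\phi\rangle|\lesssim\mathcal E^2,\qquad\text{where }\mathcal E:=\|\varpi B^*\phi\|. \tag{20}$$
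Fix the cutoffs of Appendix A. Choose cutoffs $\tilde\chi_j$ with disjoint supports in $\Omega$, equal to 1 near $\operatorname{supp}\chi_j$. The function $g_j=\mathcal U_j^*(B^*\phi)_j$ is radial about $x_j$, and $\|\varpi(\cdot-x_j)g_j\|\lesssim\mathcal E$.

Since $a=\mathrm{Id}$, formula (8) gives $B_\theta^*\phi=y_0+y_1$, where
$$y_0=\Big(\sum_jm_jg_j,\,0\Big),\qquad \langle y_1,y\rangle=\sum_jD_j^{-p/2}\langle g_j,\mathcal P_jG_\theta y\rangle\quad(y\in Y).$$
We estimate the three terms of $\|y_0+y_1\|^2$. When treating sensor $j$, we move it to the origin. "Even" and "odd" refer to $x\mapsto-x$.

*The term $\|y_0\|^2$.* We have $\|y_0\|^2-\|B^*\phi\|^2=\sum_j\int(m_j^2-1)g_j^2$. Only the even part of $m_j^2-1$ contributes, and it is $O(\min(|x|^2,1))$. The difference is therefore $O(\mathcal E^2)$.

*The term $\|y_1\|^2$.* Since $\chi_j(D-D_j)=O(\varpi)$, inequality (19) gives
$$|\langle g_j,\mathcal P_jv\rangle|\lesssim\mathcal E\,\|v\|_{H^{2,1}}. \tag{21}$$
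Taking $v=\tilde\chi_jG_\theta y$ shows that $\|y_1\|\lesssim\mathcal E$.

*The term $\langle y_1,y_0\rangle$.* Let $u=G_\theta y_0$ and $v=\tilde\chi_ju$. By (P1) and the dual of (19), $\|u\|_{L^2H^1}\lesssim\mathcal E$. For each coordinate function $x^k$, it follows that $\|L_\theta(x^kv)\|\lesssim\mathcal E$. Then (P2) gives $\||x|\Delta v\|\lesssim\mathcal E$. Consequently,
$$(\partial_t-D_j\Delta)v=D_j^{p/2}\chi_jg_j+O_{L^2}(\mathcal E).$$
The first term on the right is even. The odd part of $v$ therefore satisfies $\|v^{\rm odd}\|_{H^{2,1}}\lesssim\mathcal E$. By (21), it contributes $O(\mathcal E^2)$ to $\langle g_j,\mathcal P_jv\rangle$.

In $\langle g_j,\mathcal P_jv^{\rm even}\rangle$, we may replace $\chi_j(D-D_j)$ by its even part, which is $O(|x|^2)$. We may also replace $\mathbf b_j$ by its odd part, which is $O(|x|)$. This term is thus bounded by a constant times
$$\mathcal E\big(\||x|\Delta v\|+\|\nabla v\|+\|\varpi^{-1}v\|\big)\lesssim\mathcal E^2 .$$
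This proves (20). By polarization,
$$|\langle\psi,(\Gamma_\theta-\Gamma)\phi\rangle|\lesssim\|\varpi B^*\psi\|\,\|\varpi B^*\phi\|. \tag{22}$$

**Step 2: the fitted noise concentrates at the sensors.** Let $R=(\rho^{-1}+P_n\Gamma P_n)^{-1}$ on $P_n\mathcal H$. From now on, take $\phi=R\varepsilon$ and $q=B^*\phi$, so that $\mathcal E=\|\varpi q\|$. These do not depend on $\theta$. We claim that
$$\mathbb E\,\mathcal E^2\lesssim\rho_*n^{-\kappa}. \tag{23}$$
It suffices to treat one component. Let $\mathcal G$ be the heat kernel, extended by zero to negative times. Then $q(x,t)=\langle\phi,\mathcal G(x,\cdot-t)\rangle$.

Choose a smooth radial $\zeta$, supported in the ball of radius $1/2$, with $\zeta(0)=1$. For $x\ne0$, we have $\mathcal G(x,\cdot-t)=Bg$, where
$$g(x',t')=L^0\big[\zeta(x'/|x|)\,\mathcal G(x-x',t'-t)\big].$$
Parabolic scaling gives $\|g\|^2\lesssim|x|^{-d-2}$. The constant is finite because, for $|x|=1$, the function $g$ is bounded, has compact spatial support, and is $O((t'-t)^{-d/2})$ for large $t'-t$. Since $\|R^{1/2}B_n\|\le1$,
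$$\mathbb E\,q(x,t)^2=\frac{\sigma^2}n\|RB_ng\|^2\lesssim\frac{\rho_*}n|x|^{-d-2}.$$
Integrating against $\varpi^2$ over $|x|>n^{-1/2}$ gives $O(\rho_*n^{-\kappa})$. The remaining region contributes at most $n^{-\kappa}\,\mathbb E\|q\|^2\lesssim n^{-\kappa}\alpha_n\lesssim n^{-\kappa}\rho_*$. This proves (23).

**Step 3: consistency.** Write $R_\theta\varepsilon=\phi+\psi$. Then
$$(\rho^{-1}+P_n\Gamma_\theta P_n)\psi=-P_n(\Gamma_\theta-\Gamma)\phi .$$
Pair this equation with $\psi$, and use $\Gamma\lesssim\Gamma_\theta$, (22) and $\varpi\le1$. We obtain $\|B^*\psi\|\lesssim\mathcal E$, and hence $\|\varpi q_\theta\|\lesssim\mathcal E$. By (22) again,
$$|\mathcal N_n(\theta)-\langle\varepsilon,\phi\rangle|=|\langle R_\theta\varepsilon,(\Gamma_\theta-\Gamma)\phi\rangle|\lesssim\mathcal E^2 .$$

The components of $w_\theta$ are translates of $L^0(\chi_j(u_{\theta_0}-u_\theta))$. By (P3) and Hölder's inequality, $\|\varpi^{-1}w_\theta\|\lesssim1$. Hence $|\langle q_\theta,w_\theta\rangle|\lesssim\mathcal E$.

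By (12) and (23), uniformly on $\Theta$,
$$\ell(\theta)=\langle\varepsilon,\phi\rangle+S_n(\theta)+o_P(1).$$
The first term does not depend on $\theta$, and $S_n(\theta_0)=0$. Thus $S_n(\hat\theta)=o_P(1)$, and consistency follows as in Step 5(i) of Appendix D. ∎
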